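# The Price of Consultation: Optimal Fair Learning from Aggregate Demographics

Claude

*Autonomous unpublished manuscript*

## Abstract

A model developer without demographic labels can train for worst-group risk using group averages reported by a data owner. We determine how many averages, and how many exchanges with the owner, are needed to compete with a developer who has every label. Consider convex Lipschitz losses in high dimension and a fixed number of groups, each of mass at least $\pi$. With $T$ rounds of $Q$ noisy averages, where $Q$ is at least polynomially large, the optimal excess Rawlsian risk is

$$\Theta\left(\min\left\{\frac1T,\ \sqrt{\frac{\log(1/\pi)}{T^3\log Q}}\right\}\right).$$

We contribute: (1) a protocol attaining this rate, which reaches error $\varepsilon$ in $O(\varepsilon^{-2/3})$ rounds for fixed $\pi$, where accelerated gradient methods take $O(\varepsilon^{-1})$; (2) a matching lower bound against arbitrary statistics and unlimited computation; and (3) two limiting cases. A single release needs $\pi^{-\Theta(1/\varepsilon^2)}$ statistics, and general statistical-query convex optimization needs $\Theta(1/\varepsilon)$ rounds.

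## 1. Introduction

Demographic data and task data are often held by different parties. Dong and Cousins (2022) propose to connect them without imputing anyone's identity. The owner of the demographic data reports group-level mean statistics. These define a *feasible set* of group labelings, and the developer minimizes worst-group risk against the least favorable labeling in that set. They show that this problem can be solved in polynomial time.

Their guarantee is relative to the feasible set. It leaves open whether the resulting model is close to the one that the true labels would have produced, and which statistics would make it so. They list further sources of error, and the role of group size, among the questions for future work.

This work answers these questions for their class of convex Lipschitz losses. A single release can match full demographic access, but in the worst case only with exponentially many statistics, even when they are tailored to the task. Returning to the owner removes this cost, and we find the trade-off between statistics and rounds up to constant factors. The feasible-set learner attains it once its constraints are chosen well.

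The optimal rate relies on a particular feature of the setting. The developer knows every individual's loss function and lacks only the group memberships. A group's distribution is then within $\ln(1/\pi)$ nats of the known population, which limits how often the owner's answers can be surprising. Exploiting this improves the $T^{-1}$ rate of accelerated methods to $T^{-3/2}$. For smooth losses, it improves Nesterov's $T^{-2}$ to $T^{-3}$.

### 1.1. Related Work

**Fairness Without Demographics** Hashimoto et al. (2018) protect all sufficiently large subpopulations, and Diana et al. (2022) train proxies for downstream fair learning. Kallus et al. (2022) characterize what unlinked datasets identify. Hamman et al. (2023) study what repeated fairness queries disclose. We study how much consultation is needed to reach the optimum for the true groups.

**Interaction in Convex Optimization** A noisy group average is a *statistical query* (Kearns, 1998), and Feldman et al. (2017) implement first-order methods with such queries. Smoothing and acceleration give $O(1/\varepsilon)$ rounds (Nesterov, 2005; Woodworth and Srebro, 2016). Answering a question of Smith et al. (2017), Dagan and Feldman (2020) prove that one round of arbitrary queries can require exponential resources, even for linear models.

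The multi-round lower bounds known to us restrict the learner to local or proximal oracles, or to updates of a prescribed form (Nemirovski, 1994; Arjevani and Shamir, 2015; Woodworth and Srebro, 2016; Smith et al., 2017). Ours allows any bounded function of an individual's entire loss function, and remains polynomial when the unknown group is a quarter of a known population. The exponent $2/3$ also arises in minimizing a maximum of losses (Carmon et al., 2021), in a different oracle model and by a different method.

**Sources of Our Techniques** Our outer loop is an accelerated extragradient method (Kavis et al., 2019). We absorb gradient errors into a Bregman term, as do Allen-Zhu (2017) and Joulani et al. (2020). Correcting a known objective by a reported gradient follows Shamir et al. (2014). Charging failed predictions to relative entropy is the argument of private multiplicative weights (Hardt and Rothblum, 2010).

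The lower bound draws on chain constructions (Nesterov, 2004), pointer chasing (Nisan and Wigderson, 1993), the orthogonality argument of Blum et al. (1994), and maxima over nearly orthogonal directions (Feldman, 2016). The new ingredients are a prediction test that connects the entropy budget to acceleration, and a convex chain that can be hidden inside a group of constant mass.

## 2. Considerations Around Consultation

**Why Count Rounds** Each request to a data owner may require a review or a community's consent. Adding a statistic to an existing request is usually much cheaper than making another request. We therefore count the two resources separately.

**What the Owner Must Report** We assume that the owner can estimate the group averages of a function of the task record. This holds if the owner has group labels for a sufficiently large random sample of the task population. If losses depend on outcomes that the owner cannot observe or link, the optimum may be unidentified at any budget (Kallus et al., 2022). Our lower bound shows that a cost remains when that obstacle is absent.

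**Noise** Answers are accurate only up to a tolerance, which accounts for sampling error and privacy noise. Some tolerance is essential to the question, since a single exact real number could encode every label.

## 3. Approach

We fix notation in section 3.1, define consultation protocols in section 3.2, and interpret the rate in sections 3.3 and 3.4.

### 3.1. Preliminaries

The parameter set $\Theta$ is a closed convex subset of the Euclidean unit ball of $\mathbb R^d$, with projection $\operatorname{Proj}$. Each individual $i\in[m]$ has a loss $f_i(\theta)=\ell(h_\theta(x_i),y_i)$, known to the developer. Each $f_i$ is convex and 1-Lipschitz on $\mathbb R^d$, with $|f_i|\le1$ on $\Theta$.

An unknown labeling $z^*$ partitions $[m]$ into $g\ge2$ groups, each of size at least $\pi m$. Let $P$ be uniform on $[m]$ and $P_j$ uniform on group $j$. Define

$$F_j(\theta)=\mathbb E_{P_j}f_i(\theta),\qquad R(\theta)=\max_jF_j(\theta),\qquad R^*=\min_\Theta R,\qquad L=\ln\frac1\pi .$$

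For $w$ in the simplex $\triangle_g$, write $P_w=\sum_jw_jP_j$ and $F_w=\sum_jw_jF_j$. Since $P_w\le P/\pi$ pointwise, $\mathrm{KL}(P_w\|P)\le L$.

We use three standard facts.

- **(F1)** The Moreau envelope $f^\beta(\theta)=\min_{\theta'}\{f(\theta')+\frac\beta2\|\theta-\theta'\|^2\}$ of a convex 1-Lipschitz $f$ is convex, 1-Lipschitz and $\beta$-smooth, with $f-\frac1{2\beta}\le f^\beta\le f$.
- **(F2)** If $f$ is convex and $\beta$-smooth on $\mathbb R^d$, then $f(\theta)-f(\theta')-\langle\nabla f(\theta'),\theta-\theta'\rangle\ge\frac1{2\beta}\|\nabla f(\theta)-\nabla f(\theta')\|^2$ (Nesterov, 2004, Theorem 2.1.5).
- **(F3)** If $v'=\operatorname{Proj}(v-h)$ and $\theta\in\Theta$, then $2\langle h,v'-\theta\rangle\le\|v-\theta\|^2-\|v'-\theta\|^2-\|v'-v\|^2$.

### 3.2. Constraining the Feasible Set in Rounds

A *statistic* is any function $\varphi:[m]\to[-1,1]$. A *valid owner* answers it with numbers $a_{\varphi,j}$, one per group, satisfying $|a_{\varphi,j}-\mathbb E_{P_j}\varphi|\le\tau$. These also determine every $\mathbb E_{P_w}\varphi$ within $\tau$.

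A *$(T,Q,\tau)$-protocol* makes at most $T$ requests, each containing at most $Q\ge2$ statistics, and then outputs a point of $\Theta$. A request may depend on earlier answers and on random coins. Our target rate is

$$\varepsilon_*=\min\left\{\frac1T,\ \sqrt{\frac{L}{T^3\ln Q}}\right\}.\tag1$$

The answers define a polytope $\boldsymbol Z$ of fractional labelings $z\in\triangle_g^m$. Its constraints are $\sum_iz_{ij}\ge\pi m$ and $|\sum_iz_{ij}(\varphi(i)-a_{\varphi,j})|\le\tau\sum_iz_{ij}$, for every $j$ and every requested $\varphi$. The learner of Dong and Cousins returns

$$\hat\theta\in\operatorname*{argmin}_{\theta\in\Theta}R_{\boldsymbol Z}(\theta),\qquad R_{\boldsymbol Z}(\theta)=\max_{z\in\boldsymbol Z}\max_j\frac{\sum_iz_{ij}f_i(\theta)}{\sum_iz_{ij}}.\tag2$$

Suppose that the losses $i\mapsto f_i(\theta_1),\dots,i\mapsto f_i(\theta_n)$ have been requested. Since $z^*\in\boldsymbol Z$ and the losses are convex, every $\alpha\in\triangle_n$ satisfies

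$$R(\hat\theta)\le R_{\boldsymbol Z}(\hat\theta)\le R_{\boldsymbol Z}\Big(\sum_l\alpha_l\theta_l\Big)\le\max_j\sum_l\alpha_lF_j(\theta_l)+2\tau.\tag3$$

It is therefore enough to find candidates that have a good mixture.

| | **One release** | **Consultation, known population** | **Consultation, unknown population** |
|---|---|---|---|
| Rounds | $1$ | $\Theta\big((L/(\varepsilon^2\log Q))^{1/3}\big)$ | $\Theta(1/\varepsilon)$ |
| Statistics per round | $\pi^{-\Theta(1/\varepsilon^2)}$ | $Q$ | polynomially many |

Table 1. The cost of excess risk $\varepsilon$ in high dimension, at inverse-polynomial tolerance. The middle column applies when its round count lies between the other two.

### 3.3. Interpretation

The following heuristic explains (1). Smooth the losses with $\beta=1/\varepsilon$, and predict each gradient from a reweighting of the known population. If the squared prediction error is a fraction $p$ of the mean squared change in individual gradients, acceleration proceeds as though the smoothness were $p\beta$. After $T$ steps, the error is about $p\beta/T^2$.

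A failed prediction lets us improve the reweighting by about $p$ nats. Choosing the improvement takes only a constant number of bits, so one request can prepare for about $\log Q$ successive failures. With $L$ nats to learn in total, we can afford $p\approx L/(T\log Q)$. This gives $\varepsilon^2\approx L/(T^3\log Q)$.

### 3.4. Example

Suppose a community organization reports averages for a group that makes up a tenth of a lender's applicants, and the lender wants to halve its worst-case excess risk. According to (1), a single release would need the fourth power of the original number of statistics. Subgradient descent would need four times as many rounds, and an accelerated method twice as many. The optimal protocol needs $2^{2/3}\approx1.59$ times as many.

## 4. Model

We treat one round in section 4.1, analyze acceleration with predicted gradients in section 4.2, and construct the predictions in section 4.3. The upper and lower bounds follow in sections 4.4 and 4.5, and their consequences in section 4.6.

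### 4.1. A Single Release

**Lemma 4.1** (Guessing a Training Run)**.** Let $\mathcal M$ be a finite nonempty set of distributions, each at most $P/\pi$, and let $R_{\mathcal M}(\theta)=\max_{\mu\in\mathcal M}\mathbb E_\mu f_i(\theta)$. Without knowing $\mathcal M$, one can draw $Q$ points of $\Theta$ such that, with probability at least $1-e^{-\sqrt Q/2}$, one of them minimizes $R_{\mathcal M}$ within $8\sqrt{L/\ln Q}$.

*Proof.* Let $n=\lfloor\ln Q/(2L)\rfloor$. If $n=0$, any point suffices. Otherwise, obtain each point as the average iterate of an independent run of projected stochastic subgradient descent, with $n$ samples from $P$ and step size $2/\sqrt n$.

Consider an ideal run that samples, at each step, from a $\mu\in\mathcal M$ attaining the maximum at the current iterate. Its expected subgradient is a subgradient of $R_{\mathcal M}$. The usual telescoping of squared distances bounds its expected excess by $2/\sqrt n$. With probability at least $1/2$, its excess is thus at most $4/\sqrt n\le8\sqrt{L/\ln Q}$.

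At each step we can write $P=\pi\mu+(1-\pi)\mu'$ for a distribution $\mu'$. With probability $\pi^n\ge Q^{-1/2}$, an actual run uses the first component every time, and conditionally on this it is an ideal run. Each of the $Q$ runs therefore succeeds with probability at least $Q^{-1/2}/2$. □

### 4.2. Acceleration from Predicted Gradients

In this section and the next, the losses are also $\beta$-smooth. Fix $w\in\triangle_g$, and write $\mu=P_w$ and $F=F_w$. For a step count $N\ge1$ and a parameter $p>0$, set

$$\lambda=72p\beta,\qquad M_0=2\beta N^{-3/2},\qquad A_t=(t+1)^2,\qquad a_t=A_{t+1}-A_t.$$

The state at step $t$ consists of $\theta_t,v_t\in\Theta$ and a reported gradient $G_t$, which lies within $\sigma=\sqrt d\,\tau$ of $\nabla F(\theta_t)$. Initially $v_0=\theta_0$. Given a prediction $\hat\delta\in\mathbb R^d$ of the coming change in gradient, form the candidate

$$v^+=\operatorname{Proj}\Big(v_t-\frac{a_t}\lambda(G_t+\hat\delta)\Big),\qquad\theta^+=\frac{A_t\theta_t+a_tv^+}{A_{t+1}}.\tag4$$

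To *take the step*, obtain a reported gradient $G_{t+1}$ at $\theta^+$ and set

$$\theta_{t+1}=\theta^+,\qquad v_{t+1}=\operatorname{Proj}\Big(v_t-\frac{a_t}\lambda G_{t+1}\Big).\tag5$$

Let $\delta_i=\nabla f_i(\theta^+)-\nabla f_i(\theta_t)$ and $V=\mathbb E_\mu\|\delta_i\|^2$. Call the prediction *accurate* if

$$\|\mathbb E_\mu\delta_i-\hat\delta\|^2\le4pV+p^2M_0^2.\tag6$$

**Lemma 4.2** (Predicted Acceleration)**.** Suppose that $\sigma\le\lambda/(6N^2)$ and that $N$ steps are taken with accurate predictions. Then

$$F(\theta_N)-\min_\Theta F\le\frac{F(\theta_0)-\min_\Theta F+5\lambda}{N^2}.$$

*Proof.* Let $\theta^*$ minimize $F$ on $\Theta$, and write $a=a_t$. Apply (F2) to each $f_i$ and convexity to $F$. Since $A_t(\theta^+-\theta_t)=a(v^+-\theta^+)$, we obtain

$$A_{t+1}F(\theta^+)-A_tF(\theta_t)-aF(\theta^*)\le a\langle\nabla F(\theta^+),v^+-\theta^*\rangle-\frac{A_tV}{2\beta}.\tag7$$

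Put $E=G_{t+1}-G_t-\hat\delta$. By (F3) applied to (5) and (4), and by Young's inequality,

$$\begin{aligned}
a\langle G_{t+1},v_{t+1}-\theta^*\rangle&\le\tfrac\lambda2\big(\|v_t-\theta^*\|^2-\|v_{t+1}-\theta^*\|^2-\|v_{t+1}-v_t\|^2\big),\\
a\langle G_t+\hat\delta,v^+-v_{t+1}\rangle&\le\tfrac\lambda2\big(\|v_t-v_{t+1}\|^2-\|v^+-v_{t+1}\|^2\big),\\
a\langle E,v^+-v_{t+1}\rangle&\le\tfrac{a^2}{2\lambda}\|E\|^2+\tfrac\lambda2\|v^+-v_{t+1}\|^2.
\end{aligned}$$

The left sides sum to $a\langle G_{t+1},v^+-\theta^*\rangle$, which is within $2a\sigma$ of the inner product term in (7). Hence the potential $\Phi_t=A_t(F(\theta_t)-F(\theta^*))+\frac\lambda2\|v_t-\theta^*\|^2$ satisfies

$$\Phi_{t+1}-\Phi_t\le\frac{a^2\|E\|^2}{2\lambda}-\frac{A_tV}{2\beta}+2a\sigma.$$

By (6), $\|E\|^2\le8pV+2p^2M_0^2+8\sigma^2$. Since $a^2\le9A_t$ and $\lambda=72p\beta$, the terms in $V$ have a nonpositive sum. Summing over $t<N$, with $a\le3N$, gives

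$$\Phi_N-\Phi_0\le\frac{9N^3(p^2M_0^2+4\sigma^2)}\lambda+6N^2\sigma\le\frac\lambda{144}+\frac\lambda N+\lambda\le3\lambda.$$

Finally, $\Phi_0\le F(\theta_0)-F(\theta^*)+2\lambda$ and $A_N\ge N^2$. □

The prediction $\hat\delta=0$ is always accurate for $p=1/4$, which recovers the classical rate. We now make $p$ much smaller.

### 4.3. Calculating Informative Constraints

**Clipped Predictions** The developer maintains a distribution $\nu$ of full support on $[m]$, initially $P$. For a candidate with gradient changes $\delta_i$, let $M$ be the unique positive solution of

$$\mathbb E_\nu\min\Big\{\frac{\|\delta_i\|^2}{M^2},1\Big\}+\frac{pM_0^2}{M^2}=p.\tag8$$

The left side is jointly continuous and decreases strictly in $M$ from $\infty$ to $0$. Thus $M$ exists, depends continuously on the $\delta_i$, and is at least $M_0$. Define

$$u_i=\frac{\delta_i}{\max\{M,\|\delta_i\|\}},\qquad U_i=(u_i,\|u_i\|^2)\in[-1,1]^{d+1},\qquad\hat\delta=M\,\mathbb E_\nu u_i.\tag9$$

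The prediction depends on the candidate, and the candidate on the prediction. Together, (4), (8) and (9) define a continuous map $v^+\mapsto v^+$ from $\Theta$ to itself. It has a fixed point by Brouwer's theorem. We select one by any fixed rule and call it *the candidate of $\nu$*. Its *discrepancy* is $\zeta=\mathbb E_\mu U_i-\mathbb E_\nu U_i$.

For $\xi\in\{\pm1\}^{d+1}$ and $c_0=2^{-10}$, define the tilted distribution $\nu^\xi(i)\propto\nu(i)e^{c_0\langle\xi,U_i\rangle}$. Its *gain* is

$$\Gamma(\xi)=\mathrm{KL}(\mu\|\nu)-\mathrm{KL}(\mu\|\nu^\xi)=c_0\langle\xi,\mathbb E_\mu U_i\rangle-\ln\mathbb E_\nu e^{c_0\langle\xi,U_i\rangle}.\tag{10}$$

Both $\zeta$ and $\Gamma$ can be estimated from the reported averages of $U$.

**Lemma 4.3** (Predict or Learn)**.**

(a) If $\|\zeta\|\le p/2$, the prediction (9) is accurate.

(b) If $\|\zeta\|\ge p/4$, a uniformly random $\xi$ has $\Gamma(\xi)\ge2^{-14}p$ with probability at least $1/16$.

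*Proof.* Write $S_\mu=\mathbb E_\mu\|u_i\|^2$ and $S_\nu=\mathbb E_\nu\|u_i\|^2$. By (8), $S_\nu\le p$.

(a) We have $|S_\mu-S_\nu|\le p/2$. The vector $\delta_i-Mu_i$ vanishes unless $\|u_i\|=1$, so its norm is at most $\|\delta_i\|\|u_i\|$. Cauchy–Schwarz gives

$$\|\mathbb E_\mu\delta_i-\hat\delta\|\le\sqrt{VS_\mu}+M\|\zeta\|\le\sqrt{3pV/2}+Mp/2.$$

Since $M^2S_\mu\le V$, equation (8) gives

$$pM^2=M^2S_\nu+pM_0^2\le V+pM^2/2+pM_0^2,$$

and so $pM^2\le2V+2pM_0^2$. The squared error is therefore at most $3pV+p^2M^2/2\le4pV+p^2M_0^2$.

(b) Put $t_i=c_0\langle\xi,U_i\rangle$ and $D=\mathbb E_\nu[e^{t_i}-1-t_i]\ge0$. The inequality $\ln y\le y-1$ gives $\Gamma(\xi)\ge c_0\langle\xi,\zeta\rangle-D$. As $\|U_i\|^2\le2\|u_i\|^2\le2$,

$$\mathbb E_\xi D\le\mathbb E_\nu\big[e^{c_0^2\|U_i\|^2/2}-1\big]\le c_0^2\,\mathbb E_\nu\|U_i\|^2\le2c_0^2p.$$

Thus $D\le64c_0^2p$ except with probability $1/32$.

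Also $\mathbb E_\xi\langle\xi,\zeta\rangle^4\le3\|\zeta\|^4$. By the Paley–Zygmund inequality and symmetry, $\langle\xi,\zeta\rangle\ge\|\zeta\|/2$ with probability at least $3/32$. Both events hold with probability at least $1/16$, and then $\Gamma(\xi)\ge c_0p/8-64c_0^2p=2^{-14}p$. □

**Many Corrections in One Request** Fix the state $(\theta_t,v_t,G_t)$, and build a tree of distributions of depth $k$, rooted at $\nu$. At each internal node, compute that node's candidate and draw $r=2^{12}-1$ fresh independent sign vectors. Its $r+1$ children are the corresponding tilts and one unchanged copy. Building this tree requires no answers from the owner, so the statistics for all its nodes can be requested together.

**Algorithm 1** Consultation for One Group Mixture

```
procedure CONSULT(w, θ₀, β, N, k) → θ_N
  input:  mixture w, warm start θ₀, smoothness β, steps N, tree depth k
  output: an approximate minimizer of F_w
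  p ← 2¹⁷·L/(kN);  ν ← P;  v₀ ← θ₀;  t ← 0
  request the gradient at θ₀, obtaining G₀                    ▷ one round
  while t < N do
    build a fresh tree of depth k rooted at ν
    request U and the gradient at θ⁺ for all internal nodes   ▷ one round
    move to the root
    while the current node is internal do
      if its estimated discrepancy has norm ≤ 3p/8 then
        take the step (5) with its candidate;  t ← t + 1;  break
      else if some tilt has estimated gain ≥ 2⁻¹⁵·p then
        move to that child
      else
        move to the unchanged child
    end while
    ν ← the distribution at the current node
  end while
  return θ_N
end procedure
```

**Lemma 4.4** (Few Wasted Rounds)**.** Suppose $\tau\le p/(64(d+1))$. Against any valid owner, every step taken by algorithm 1 uses an accurate prediction. Except with probability $2Ne^{-110k}$, the algorithm finishes within $2N+1$ rounds.

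*Proof.* Discrepancies are estimated within $\sqrt{d+1}\,\tau\le p/8$. Accepted nodes therefore have $\|\zeta\|\le p/2$, and lemma 4.3(a) applies. Rejected nodes have $\|\zeta\|\ge p/4$. Gains are estimated within $c_0(d+1)\tau\le2^{-16}p$, so every tilt that is followed has true gain at least $2^{-16}p$. In particular, $\mathrm{KL}(\mu\|\nu)$ never increases.

Call a node *unlucky* if $\|\zeta\|\ge p/4$ but none of its tilts has gain at least $2^{-14}p$. Condition on the history before the round. The distribution and candidate at any fixed position in the tree depend only on the sign vectors of its strict ancestors. Given those, the node is unlucky with probability at most $(15/16)^r$, by lemma 4.3(b).

A union bound over paths and subsets of depths shows that some root-to-leaf path contains at least $k/2$ unlucky nodes with probability at most

$$\big(2(r+1)(15/16)^{r/2}\big)^k\le e^{-110k}.$$

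This covers every path, however the owner's errors steer the walk.

Suppose this event occurs for none of the first $2N$ trees. A round that takes no step rejects $k$ nodes and follows a tilt at each of them that is not unlucky. It thus lowers $\mathrm{KL}(\mu\|\nu)$ by at least $2^{-17}pk=L/N$. The divergence starts at no more than $L$ and stays nonnegative, so there are at most $N$ such rounds. Each other round of the loop takes a step. □

### 4.4. Fair Learning Given Few Rounds

**Theorem 4.5** (Optimal Consultation)**.** There is an absolute constant $C$ with the following property. Suppose that $\tau\le\varepsilon_*^2/d$ and $Q\ge(27d/\varepsilon_*)^{2g}$. Then there is a $(T,Q,\tau)$-protocol whose output is the feasible-set minimizer (2) and which, against every valid owner, satisfies

$$R(\hat\theta)\le R_{\boldsymbol Z}(\hat\theta)\le R^*+C\varepsilon_*$$

with probability at least $1-1/Q$.

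*Proof.* If $T\le4$, request the losses of the points from lemma 4.1, applied with $\mathcal M=\{P_1,\dots,P_g\}$. By (3), the excess is at most $\min\{2,\ 8\sqrt{L/\ln Q}+2\tau\}=O(\varepsilon_*)$, except with probability $e^{-\sqrt Q/2}\le1/Q$.

Now let $T\ge5$ and $N=\lfloor(T-3)/2\rfloor\ge T/6$. Let $W\subset\triangle_g$ consist of the vectors whose coordinates are multiples of $1/\lceil g/\varepsilon_*\rceil$. It is an $\varepsilon_*$-net in $\ell_1$ of size at most $(9/\varepsilon_*)^g$, so $(2d+1)|W|\le\sqrt Q$. In parallel for all $w\in W$, we find $\theta_w$ with

$$F_w(\theta_w)\le\min_\Theta F_w+O(\varepsilon_*)\le R^*+O(\varepsilon_*).\tag{11}$$

*Case $\varepsilon_*=1/T$.* Replace the losses by their Moreau envelopes with $\beta=N$. Take $N$ steps with $\hat\delta=0$ and $p=1/4$. Here $\lambda=18N$, and the tolerance condition of lemma 4.2 holds. That lemma and (F1) give error $O(1/N)$ in $N+1$ rounds.

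*Case $\varepsilon_*<1/T$.* Set

$$k=\max\{1,\lfloor(\log_2Q)/24\rfloor\},\qquad s=\sqrt{L/k},\qquad\beta=N^{3/2}/s.$$

Then $(\ln Q)/34\le k\le\ln Q$. Each tree has at most $\sqrt Q$ internal nodes, and each node needs $2d+1$ statistics, so all the parallel runs fit within the budget $Q$.

In the first round, request the losses of the points from lemma 4.1. For each $w$, choose the point with the smallest reported $F_w$. Except with probability $\sqrt Qe^{-\sqrt Q/2}\le Q^{-2}$, all of these warm starts have excess at most $8s+2\tau$.

From them, run algorithm 1 on the Moreau envelopes, stopping after at most $2N+1$ rounds. Its parameters are $p=2^{17}s^2/N$ and $\lambda=72\cdot2^{17}s\sqrt N$. Since $\varepsilon_*\le s/N^{3/2}$, the assumption on $\tau$ implies the tolerance conditions of lemmas 4.2 and 4.4.

There are at most $T|W|\le Q$ trees, and each fails with probability at most $e^{-110k}\le Q^{-3}$. If none fails, lemma 4.2 and (F1) bound the excess of each $\theta_w$ by

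$$\frac{8s+2\tau+1/(2\beta)+5\lambda}{N^2}+\frac1{2\beta}=O\big(s/N^{3/2}\big)=O(\varepsilon_*).$$

This establishes (11) in both cases.

Use one last round to request the losses of all the $\theta_w$, for a total of at most $2N+3\le T$ rounds. By the minimax theorem, the net property, and $|F_j|\le1$,

$$\min_{\alpha\in\triangle_W}\max_j\sum_{w\in W}\alpha_wF_j(\theta_w)=\max_{w'\in\triangle_g}\min_{w\in W}F_{w'}(\theta_w)\le R^*+O(\varepsilon_*).$$

Inequality (3) completes the proof. □

The guarantee does not depend on the population size $m$. It also supplies a certificate, since the developer can compute $R_{\boldsymbol Z}(\hat\theta)$.

Brouwer's theorem is needed only when the budget is small relative to $1/\pi$. If $Q\ge\pi^{-34}$, then $k\ge L$ and $M_0=2/s\ge2\ge\|\delta_i\|$, so no clipping occurs. The fixed point is then the solution of the strongly convex program

$$\min_{v\in\Theta}\ A_{t+1}\mathbb E_\nu f_i^\beta\Big(\frac{A_t\theta_t+a_tv}{A_{t+1}}\Big)+a_t\big\langle G_t-\mathbb E_\nu\nabla f_i^\beta(\theta_t),v\big\rangle+\frac\lambda2\|v-v_t\|^2.$$

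### 4.5. Defining a Hard Population

We hide a sequence of codewords in the membership of one group. Averages reveal a codeword only once its predecessor is known, and a good model must contain the last one.

**Theorem 4.6** (Necessary Consultation)**.** There are absolute constants $c,C>0$ with the following property. Let $T\ge1$, $Q\ge2$, $0<\tau\le1$ and $\pi\le1/4$, and put $b=\lceil\log_2(QT/\tau)\rceil$. Let $\Theta$ be the unit ball in dimension $d\ge Cb^3T^4$. There is a population of losses such that, for every $(T,Q,\tau)$-protocol, some labeling into two groups of mass at least $\pi$ and some valid owner force its output $\theta$ to satisfy

$$R(\theta)-R^*\ge c\min\left\{\frac1T,\ \sqrt{\frac L{T^3b}}\right\}$$

with probability at least $15/16$.

*Proof.* The notation introduced here is local to this proof.

**Parameters.** Set

$$B=\lfloor\log_2(1/\pi)\rfloor-1,\quad J=\min\{B,T\},\quad b_0=\min\{b,\lfloor B/J\rfloor\},\quad q=2^{b_0},\quad n=\lceil128b/b_0\rceil.$$

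Then $B=\Omega(L)$, $n\le129b/b_0$, and

$$\min\{B/2,Tb\}\le Jb_0\le B.\tag{12}$$

Let $N$ be the least multiple of $J$ exceeding $T$, so $N\le2T$. Split the *levels* $0,\dots,N-1$ into $J$ consecutive segments of equal length.

Apply Markov's inequality to $q$ raised to the number of agreements. It shows that a uniform word in $\mathbb F_q^n$ agrees with a fixed word in more than $3n/4$ positions with probability at most $((2-1/q)q^{-3/4})^n\le q^{-n/8}$. Greedy selection therefore gives a code $\mathcal C\subset\mathbb F_q^n$, with $|\mathcal C|\ge2^{16b}$, whose distinct words agree in at most $3n/4$ positions.

**Individuals and groups.** A *card* is a triple $(l,a,H)$ consisting of a level $l$, a position $a\in[n]$, and an affine map $H:\mathbb F_q^n\to\mathbb F_q$. For uniform $H$, the values at any two distinct words are independent and uniform.

There is one *cardholder* for each way of choosing one card from each segment. Let $P_0$ be uniform on cardholders. Add an equal number of other individuals, each with constant loss $-1$.

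Fix $s_0\in\mathcal C$, and draw the secret words $s_1,\dots,s_N$ independently and uniformly from $\mathcal C$. A card $(l,a,H)$ is *correct* if $H(s_l)=s_{l+1}(a)$. Group 1 consists of the cardholders whose cards are all correct, and group 2 contains everyone else.

By (12), group 1 has mass $q^{-J}/2\in[\pi,1/4]$. Given its level and position, a card is correct with probability $1/q$. Within group 1, each card's level and position therefore remain independent and uniform.

**Losses.** Put $\rho=1/(2\sqrt N)$ and $\eta=1/(80nN^2)$. Choose unit vectors

$$e_{l,s}\quad(1\le l\le N,\ s\in\mathcal C),\qquad e_{l,s,a,y}\quad(0\le l<N,\ s\in\mathcal C,\ a\in[n],\ y\in\mathbb F_q)$$

whose pairwise inner products have magnitude at most $\eta$. There are $2^{O(b)}$ of them. By Hoeffding's inequality, normalized random sign vectors in dimension $O(b/\eta^2)=O(b^3T^4)$ suffice.

Let $X_{l,s}=\langle\theta,e_{l,s}\rangle$ and $Y_{l,s,a,y}=\langle\theta,e_{l,s,a,y}\rangle$, and define the constants $X_{0,s}=\rho\,\mathbf 1[s=s_0]$. For a card $(l,a,H)$ and words $s,s'\in\mathcal C$, define the affine function

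$$\Lambda^{l,a,H}_{s,s'}(\theta)=\frac{X_{l,s}-X_{l+1,s'}}{4\sqrt n}+\frac1n\sum_{a'=1}^nY_{l,s,a',s'(a')}-Y_{l,s,a,H(s)}.$$

A cardholder's loss is

$$f(\theta)=\frac1{9\sqrt J}\sum_{\text{cards }(l,a,H)}\ \max_{s,s'\in\mathcal C}\Lambda^{l,a,H}_{s,s'}(\theta).$$

This function is convex and does not depend on the secret words.

Choose one affine piece for each card, and expand the gradient of their sum in the vectors $e$. The cards lie at distinct levels, so the coefficients have squared $\ell_2$ norm at most $J/4+2J$ and $\ell_1$ norm at most $5J/2$. The gradient has squared norm at most $9J/4+\eta(5J/2)^2\le4J$. The sum at $\theta=0$ lies in $[0,1/8]$. Hence $f$ is 1-Lipschitz, with $|f|\le1/3$ on $\Theta$.

At least half of group 2 has loss $-1$. Thus $F_2\le-1/3\le F_1$, and $R=F_1$.

**A good model exists.** Let

$$\theta^\circ=\rho\sum_{l=1}^Ne_{l,s_l}+\frac\rho{\sqrt n}\sum_{l=0}^{N-1}\sum_{a=1}^ne_{l,s_l,a,s_{l+1}(a)}.$$

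Its coefficients have squared $\ell_2$ norm $1/2$ and $\ell_1$ norm at most $2\rho N\sqrt n$. Hence $\|\theta^\circ\|^2\le1/2+\eta nN\le1$.

Suppose first that the vectors were exactly orthogonal, and consider a correct card.

- If $s\ne s_l$, then $\Lambda_{s,s'}(\theta^\circ)=-X_{l+1,s'}/(4\sqrt n)\le0$.
- If $(s,s')=(s_l,s_{l+1})$, then $\Lambda_{s,s'}(\theta^\circ)=0$.
- If $s=s_l$ and $s'\ne s_{l+1}$, the code's distance gives $\Lambda_{s,s'}(\theta^\circ)\le\frac\rho{\sqrt n}(\frac14+\frac34-1)=0$.

Near-orthogonality changes each $X$ or $Y$ by at most $2\eta\rho N\sqrt n$, and so each $\Lambda$ by at most $\rho/(16\sqrt nN)$. Therefore

$$R^*\le\frac{\sqrt J\rho}{144\sqrt nN}.\tag{13}$$

**A good model contains the last word.** For any $\theta$, bound each maximum below by its piece $(s,s')=(s_l,s_{l+1})$, and average over group 1. The $Y$ terms cancel on averaging over $a$, and the $X$ terms telescope over $l$. This gives

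$$R(\theta)\ge\frac{\sqrt J\,(\rho-X_{N,s_N})}{36\sqrt nN}.$$

If $X_{N,s_N}\le\rho/2$, then (13) and (12) yield

$$R(\theta)-R^*\ge\frac{\sqrt J}{288\sqrt nN^{3/2}}=\Omega\left(\sqrt{\frac{Jb_0}{bT^3}}\right)=\Omega\left(\min\left\{\frac1T,\sqrt{\frac L{bT^3}}\right\}\right).\tag{14}$$

For a fixed $\theta\in\Theta$, at most $32N$ words have $X_{N,s}>\rho/2$. Indeed, summing the vectors of $K$ such words gives $K^2\rho^2/4\le K+K^2\eta$, where $\rho^2/4=1/(16N)$ and $\eta\le1/(32N)$.

**Each round reveals one word.** Define $\psi_l$ on cardholders to be $q\cdot\mathbf 1[\text{the level-}l\text{ card is correct}]$ if a card at level $l$ is held, and $1$ otherwise. The product $D_t=\prod_{l<t}\psi_l$ is a probability density with respect to $P_0$ and depends only on $s_0,\dots,s_t$. The density of group 1 is $D_N$.

Fix $1\le l<N$, the words $s_0,\dots,s_{l-1}$, and a statistic $\varphi$. We claim that

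$$\Pr\Big[\big|\mathbb E_{P_0}[\varphi\,(D_{l+1}-D_l)]\big|>\frac\tau N\Big]\le\frac{q^4N^2}{\tau^2|\mathcal C|}.\tag{15}$$

For each possible value $s$ of $s_l$, choose the value of $s_{l+1}$ that maximizes this absolute value. Let $\chi_s=\psi_{l-1}(\psi_l-1)$ for that pair, so that $D_{l+1}-D_l=D_{l-1}\chi_s$.

Work under the probability measure $D_{l-1}P_0$, which does not depend on $s$. If no level-$l$ card is held, every $\chi_s$ is zero. Otherwise, that card's map $H$ is uniform given all the other components of the cardholder, and $\psi_{l-1}$ does not depend on it. Pairwise independence of the values of $H$ makes the functions $\chi_s$ orthogonal.

Since $|\chi_s|\le q^2$ and $|\varphi|\le1$, Bessel's inequality gives $\sum_s\langle\varphi,\chi_s\rangle^2\le q^4$. At most $q^4N^2/\tau^2$ words can therefore exceed the threshold, which proves (15).

Now run the protocol with *ideal answers*. In round $t$, report $\mathbb E_{P_0}[\varphi D_t]$ for group 1. For group 2, report the value implied by this answer, the population mean, and the known group masses. Its error is no larger than that for group 1.

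In this run, the requests of round $t$ depend only on $s_0,\dots,s_{t-1}$ and the protocol's coins. The error of an ideal answer for group 1 is

$$\sum_{l=t}^{N-1}\mathbb E_{P_0}[\varphi\,(D_{l+1}-D_l)],$$

and (15) applies to each term. The probability that any ideal answer errs by more than $\tau$ is thus at most

$$\frac{TQq^4N^3}{\tau^2|\mathcal C|}\le\frac{8\cdot2^{8b}}{2^{16b}}\le\frac1{32}.$$

Since $N>T$, the output of the ideal run is independent of $s_N$. It has $X_{N,s_N}>\rho/2$ with probability at most $32N/|\mathcal C|\le1/32$.

Let the owner give the ideal answer whenever it is valid, and the true answer otherwise. With probability at least $15/16$, the resulting run coincides with the ideal run and (14) holds. By averaging, the same bound holds for some fixed choice of the secret words. □

For constant $\pi$, this population has size polynomial in $QT/\tau$.

The bound also holds for an honest owner who adds independent $N(0,\tau_0^2)$ noise to each true average, with $\tau_0\le1$. Apply the theorem with $\tau=\tau_0/(10\sqrt{QT})$ to the protocol that adds this noise itself. Its noisy transcript has relative entropy at most $QT\tau^2/\tau_0^2=1/100$ from the honest one. By Pinsker's inequality, the conclusion still holds with probability at least $3/4$.

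### 4.6. Consequences

**Corollary 4.7** (The Price of Consultation)**.** Let $\pi\le1/4$.

(a) Under the hypotheses of theorems 4.5 and 4.6, with $\tau\ge1/Q$, the minimax expected excess Rawlsian risk over instances with at most $g$ groups is $\Theta(\varepsilon_*)$. For fixed $g$, these hypotheses are compatible once $Q$ exceeds a fixed polynomial in $T$.

(b) For sufficiently small $\varepsilon$, one release of $\pi^{-O(1/\varepsilon^2)}$ statistics with tolerance $\varepsilon/4$ achieves excess $\varepsilon$ with high probability, for every $d$ and $g$. In dimension $\mathrm{poly}(L/\varepsilon)$, any such release needs $Q/\tau\ge\pi^{-\Omega(1/\varepsilon^2)}$.

(c) Consider minimizing the mean of an arbitrary unknown distribution of convex 1-Lipschitz functions over the unit ball by statistical queries. Error $O(1/T)$ is attainable in $T$ rounds of $d$ queries, with tolerance $1/(T\sqrt d)$. Error $\Omega(1/T)$ is unavoidable whenever $d\ge Cb^3T^4$.

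(d) Suppose the losses are also 1-smooth, and strengthen the hypotheses of (a) to $Q\ge(27d/\varepsilon_*^2)^{2g}$. The minimax excess is $\Omega(\varepsilon_*^2)$ and $O(\varepsilon_*^2+T^{-4})$. It is therefore $\Theta(L/(T^3\ln Q))$ when $L/T\le\ln Q\le LT$.

*Proof.* (a) The hypotheses give $Q\ge T$, so $b=\Theta(\log Q)$. For compatibility, take $d=\Theta(T^4\log^3Q)$ and $\tau=1/Q$.

(b) Use lemma 4.1 with (3), and theorem 4.6 with $T=1$.

(c) The first case in the proof of theorem 4.5, run for a single objective, uses only gradient queries and no knowledge of the population. For the lower bound, apply theorem 4.6 with $\pi=2^{-2Tb-1}$, and take $P_1$ as the unknown distribution.

(d) Let $\gamma$ be the gap in theorem 4.6, and replace each loss by $\gamma f_i^{1/\gamma}$. These losses are 1-smooth, and by (F1) their gap is at least $\gamma^2/2$.

For the upper bound, which is trivial for bounded $T$, repeat the proof of theorem 4.5 with an $\varepsilon_*^2$-net, $\beta=1$, and no smoothing. The first case gives $O(T^{-2})$. In the second, omit the warm start and run algorithm 1 twice in succession, with $N=\lfloor(T-3)/4\rfloor$. The tolerance conditions still hold, and now $\lambda=O(L/(kN))$. Two applications of lemma 4.2 give error at most $(2+5\lambda)/N^4+5\lambda/N^2$. □

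## 5. Discussion

Aggregate statistics can replace individual demographic labels in convex Rawlsian learning, and the feasible-set learner achieves the optimal rate. In the worst case, however, no release of modest size is adequate, and the owner must be consulted repeatedly. Small groups add little to this cost, since the number of rounds grows only as $\log^{1/3}(1/\pi)$. Estimating each average accurately still requires enough records from every group.

Several limits remain. The statistic budget in theorem 4.5 is exponential in $g$, so polynomial budgets are covered only for a fixed number of groups. The constants are large, and when $Q<\pi^{-34}$ the protocol may need fixed points for which we give no efficient algorithm. The hard losses are general convex functions in high dimension, so linear models and low-dimensional problems may need fewer rounds.

Finally, the weights $\nu$ serve only to choose statistics, but they do carry information about individuals' memberships. The protocol tolerates noise added for privacy, and any privacy guarantee must come from that noise.
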